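# On Large Batch Training and the Linear Scaling Rule: A Uniform-in-Time Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a mini-batch can be before it changes the long-run behavior of stochastic gradient descent (SGD) on a non-convex loss. Let $M$ be the batch size, $\gamma$ the learning rate, and $\beta$ the variance of a single-sample gradient. For any fixed Morse loss and smoothly distributed gradient noise, we prove that linearly scaled mini-batch SGD stays within $O(M/\beta)$ in law of single-sample SGD at all times. The constant does not depend on the learning rate, although escapes from local minima take time exponential in $M/(\gamma\beta)$. We also prove that the usual stochastic differential equation approximates SGD uniformly in time with error $O(M/\beta+M/(\gamma\beta^{3/2}))$, which answers a question of Dai and Zhu. The bounds hold as stated on a torus, and up to an exponentially small term on $\mathbb R^d$. A double-well example shows that both rates are optimal.

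## 1 Introduction

Training a statistical model amounts to minimizing a risk function
$$L(w)=\mathbb E[L_n(w)],\qquad w\in\mathbb R^d,$$
where $L_n$ is the loss on the $n$th sample. Mini-batch SGD with learning rate $\gamma$ is the recursion
$$w_{k+1}=w_k-\frac{\gamma}{M}\sum_{n\in B_k}\nabla L_n(w_k),\tag{1}$$
where each batch $B_k$ contains $M$ independently drawn samples. Large batches are attractive because they can be processed in parallel.

Keskar et al. [11] observed that large batches lead to sharper minima. Goyal et al. [7] found that accuracy is preserved, up to a critical batch size, if $\gamma$ grows in proportion to $M$. This is the *linear scaling rule*. Its usual explanation replaces (1) by a stochastic differential equation (SDE) that depends only on $\gamma/M$.

Dai and Zhu [4] used this SDE to argue that flat minima are eventually preferred at every batch size. To carry that conclusion over to (1), they needed a uniform-in-time approximation of SGD by the SDE for non-convex losses. They left this as an open question.

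In this work, we find the range of batch sizes in which each description is valid for all time. The linear scaling rule holds for $M\ll\beta$, however small the learning rate is. The SDE holds for $M\ll\min(\beta,\gamma\beta^{3/2})$. Neither range can be enlarged in general. In particular, the scaling rule can hold where the SDE fails, so we prove it by comparing the two algorithms directly.

Section 2 sets up the models. Section 3 treats the linear scaling rule, and Section 4 treats the SDE. Section 5 shows that the rates are optimal. Sections 6 and 7 discuss earlier work and limitations. All proofs are in the Appendix.

## 2 Modeling for Large Batch Training

Write the single-sample gradient as
$$\nabla L_n(w)=\nabla L(w)+\sqrt\beta\,g_n(w),$$
where $g_n(w)$ has mean zero and covariance $a(w)$ of order one. Then $\beta$ is the ratio of gradient variance to squared gradient, up to factors depending on the landscape. This is the gradient noise scale of McCandlish et al. [15].

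### 2.1 Temperature and the SDE

Define the temperature $T=\gamma\beta/(2M)$. Linear scaling keeps $T$ fixed. The SDE model of (1) is
$$dW(t)=-\nabla L(W(t))\,dt+\sqrt{2T}\,a(W(t))^{1/2}\,dB(t),\qquad W(0)=w_0,\tag{2}$$
with generator $\mathcal L=-\nabla L\cdot\nabla+T\,a:\nabla^2$. Step $k$ corresponds to time $k\gamma$.

### 2.2 Escaping Phenomenon

At low temperature, leaving a local minimum takes time $e^{c/T}$. Finite-time approximations therefore say nothing about which minimum is eventually selected. The standard uniform-in-time argument multiplies the error per unit time by the mixing time, and so gives a constant exponential in $1/T$. Our bounds contain no such factor.

We measure errors with smooth test functions. Let
$$m(w)=\big(|\nabla L(w)|^2+T\big)^{1/2},\qquad r(w)=T/m(w)\le\sqrt T .$$

**Definition 1.** The class $\mathcal F_T$ consists of all $f\in C^4$ with $|\nabla^jf|\le r^{-j}$ for $0\le j\le4$.

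For $T\le1$ this class contains the unit ball of $C^4$. It also resolves the fluctuations of size $\sqrt T$ inside each well.

## 3 Uniform-in-Time Properties of Large Batch Training

### 3.1 Main Assumptions

- **(A.1)** The risk $L$ is smooth and its critical points are nondegenerate. In the *periodic case*, the parameter lives on a flat torus. In the *confining case*, it lives on $\mathbb R^d$, the Hessian is bounded, and $L\to\infty$ and $\liminf|\nabla L|>0$ as $|w|\to\infty$.
- **(A.2)** The covariance $a(w)$ is smooth and positive definite, and $\mathbb E\,e^{s\cdot g_n(w)}\le e^{C|s|^2}$ for all $s$ and $w$.
- **(A.3)** The noise $g_n(w)$ has a smooth density $\varrho(w,z)$, with $|\nabla_w^i\nabla_z^j\varrho|\le C_{ij}e^{-c|z|^2}$ for all $i,j\ge0$.

The noise may be anisotropic, state dependent and skewed. Nothing is assumed about the depths of the wells or the routes between them.

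Constants $c,C>0$ depend only on $d$, $L$, $a$, the bounds above and, in the confining case, $w_0$. They never depend on $\gamma$, $M$, $\beta$ or $k$. We set $\mathcal R(T)=0$ in the periodic case and $\mathcal R(T)=e^{-1/T}$ in the confining case.

### 3.2 Linear Scaling in the Asymptotic Regime

Let $w_k^{\gamma,M}$ denote the iterates (1) started at $w_0$.

**Theorem 1.** *Under Assumptions (A.1)–(A.3), if $T\le1$ and $f\in\mathcal F_T$, then*
$$\sup_{k\ge0}\Big|\mathbb Ef\big(w_k^{\gamma,M}\big)-\mathbb Ef\big(w_{kM}^{\gamma/M,\,1}\big)\Big|\le C\Big(\frac M\beta+\mathcal R(T)\Big).$$

The proof is in Appendix A. Three consequences are worth noting.

First, the two runs are compared after they have processed equally many samples. For $M\ll\beta$, the large batch run visits the same minima with nearly the same probabilities, in $M$ times fewer steps.

Second, the bound is uniform as $\gamma\to0$ with $M$ and $\beta$ fixed. In this limit, escape rates depend on the whole noise distribution and not only on its covariance (Azizian et al. [1]).

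Third, the result extends to stagewise schedules.

**Corollary 1.** *In the periodic case of Theorem 1, consider two schedules with finitely many stages. In stage $i$, both have temperature $T_i\le1$ and run for the same time $t_i\ge1$, with batch sizes $M_i$ and $M_i'$. Suppose $T_{i+1}\ge T_i/10$. Then the final expectations of any $f$ with $\|f\|_{C^4}\le1$ differ by at most $C\sum_i(M_i+M_i')/\beta$.*

This justifies replacing learning rate decay by batch size growth, as proposed by Smith et al. [19], for stages of any length.

The difficulty in proving Theorem 1 is that one-step errors must be summed over infinitely many steps. We bound each error by $C\gamma(M/\beta)m^2\Psi$, where $\Psi$ measures the *local* oscillation of the solution to the backward equation. We then construct a bounded function whose expected increase per step is at least $c\gamma m^2\Psi$, up to summable terms. The sum of the errors telescopes.

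## 4 SDE Modeling in the Asymptotic Regime

The next result does not need a noise density. It therefore covers sampling with replacement from a finite training set. Let
$$\delta=\frac\gamma T+\frac1{T\sqrt\beta}=\frac{2M}{\beta}+\frac{2M}{\gamma\beta^{3/2}}.\tag{3}$$

**Theorem 2.** *Under Assumptions (A.1)–(A.2), if $T\le1$ and $f\in\mathcal F_T$, then*
$$\sup_{k\ge0}\big|\mathbb Ef(w_k)-\mathbb Ef(W(k\gamma))\big|\le C\big(\delta+\mathcal R(T)\big).$$
*The second term of (3) can be replaced by $1/(T\beta)$ if the third moments of $g_n$ vanish, and by $0$ if $g_n$ is Gaussian.*

Thus SGD follows the Fokker-Planck solution through all of its metastable time scales. In particular, the determinant rule for flat minima discussed in [4, 10] holds for the algorithm itself.

**Corollary 2.** *Assume (A.1)–(A.2) with $a=I$. Let $\check w_1,\dots,\check w_p$ be the global minimizers of $L$, and fix a small radius $\epsilon$. As $T\to0$ and $\delta\to0$,*
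$$\limsup_{k\to\infty}\left|\mathbb P(|w_k-\check w_i|<\epsilon)-\frac{\det\nabla^2L(\check w_i)^{-1/2}}{\sum_j\det\nabla^2L(\check w_j)^{-1/2}}\right|\longrightarrow0 .$$

Both results are proved in Appendix B.

## 5 A Double-Well Example

Let $d=1$. Take a smooth even function $U$ that is linear near $\pm\infty$. Its only critical points are a nondegenerate maximum at $0$ and nondegenerate minima at $\pm1$, with $U(\pm1)=0$. Take a smooth $a>0$ that is constant near each of $\pm\infty$. Set
$$L'=aU',\qquad g_n(w)=\sqrt{a(w)}\,Z_n,$$
where $Z_n$ is sub-Gaussian with mean $0$ and variance $1$. The stationary law of (2) is $\pi\propto e^{-U/T}/a$.

Let $f=af_0$, where $f_0\in C_c^\infty$ is odd, is nonnegative on $(-\infty,0]$, and satisfies $f_0(-1)=1$. Then $\pi(f)=0$, and $f$ measures excess mass in the left well.

**Theorem 3.** *Let $\hat\pi$ be a limit point of the time-averaged laws of (1). As $T\to0$ and $\delta\to0$,*
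$$\hat\pi(f)=\lambda\left[\frac{M}{2\beta}\int_{-1}^1a'\,U'^2\,dw+\frac{2\,\mathbb E[Z_n^3]}{3T\sqrt\beta}\int_{-1}^1\sqrt a\,U'^2\,dw\right]+o(\delta),$$
*where $\lambda=(1/a(-1)+1/a(1))^{-1}$. For Gaussian $Z_n$, this holds with $\delta=2M/\beta$.*

The proof is in Appendix C. Choose $a$ strictly increasing on $[-1,1]$.

With Gaussian noise, the two runs in Theorem 1 differ in the long run by a positive multiple of $(M-1)/\beta$, to leading order. With $\mathbb E[Z_n^3]>0$, the long-run error of the SDE is at least $c\delta$. Both rates are therefore attained.

Finally, take skewed noise satisfying (A.3), hold $1/(T\sqrt\beta)$ at a small constant, and let $T\to0$ and $M/\beta\to0$. Linear scaling then becomes exact, while the error of the SDE stays bounded away from zero.

## 6 Related Work

Jastrzębski et al. [10] explained the linear scaling rule through the SDE. McCandlish et al. [15] proposed the gradient noise scale as the critical batch size, using a local quadratic model and experiments. Li et al. [14] gave necessary conditions for the SDE approximation and for linear scaling, and stressed that these are different questions. Theorems 1 and 3 establish the noise scale threshold for the law of the iterates, including transitions between minima.

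Li et al. [13] proved weak SDE approximations on finite time intervals. Uniform-in-time versions under convexity assumptions are due to Feng et al. [5], Li and Wang [12], and Chen et al. [2].

The closest non-convex result known to us is that of Cheng et al. [3]. They prove a uniform Wasserstein bound of order $\gamma^{1/8}$, with a constant exponential in $1/T$. It is informative only for $\gamma\le e^{-c/T}$. Theorem 2 uses smoother test functions and requires only $\gamma\ll T$ and $\beta\gg T^{-2}$.

General perturbation bounds for Markov chains scale with the mixing time (Rudolf and Schweizer [18]). For finite chains, O'Cinneide [17] showed that small *relative* perturbations barely change the stationary law, however slowly the chain mixes; see also Thiede et al. [22]. This fact motivated our approach. That a diffusion approximation can give wrong weights to metastable states is classical (Hänggi et al. [9]).

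Our proofs use several standard devices. These are the backward-equation expansion of Talay and Tubaro [21], Lindeberg replacement, freezing of coefficients, the Ritt resolvent condition [16], and the Hairer–Mattingly proof of Harris' theorem [8]. Lemma 3 is a discrete analogue of the Cheng–Yau gradient estimate, and Lemma 6 is modeled on Tanaka's formula.

## 7 Conclusion

On a fixed non-convex landscape, linearly scaled large batch training reproduces single-sample training at all times, with an error of optimal order $M/\beta$. The SDE has a second source of error, the skewness of the gradient noise, which can make it fail at a smaller batch size.

Our constants depend on the dimension and on the landscape, and we have not quantified this dependence. We do not treat degenerate critical points, degenerate noise, or momentum. We also do not know whether Theorem 1 holds without Assumption (A.3). Without it, Theorem 2 still gives linear scaling with the larger error (3).

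## A Proofs for Section 3

Appendices A.1–A.5 treat the periodic case, and Appendix A.6 treats the confining case. We write $\|\cdot\|$ for the supremum norm and its operator norm.

### A.1 Notation

For a step size $h$, let $\sigma=\sqrt{2hT}$ and
$$P_yu(x)=\int u\big(x-h\nabla L(y)-\sigma z\big)\varrho(y,z)\,dz,\qquad Pu(x)=P_xu(x).$$
When $h=\gamma/M$, the kernel $P$ is single-sample SGD. The kernel of (1) is then $Q(w,\cdot)=P_w^M(w,\cdot)$. Put
$$\mathcal A=(P-I)/h,\qquad N=\lceil1/h\rceil,\qquad S=P^N .$$

We assume that $\varepsilon=h/T$ and $\gamma/T$ are below a small constant, since the theorems are trivial otherwise. Because $m$ is bounded, we have $r\ge cT$ and $\sigma/r\le C\sqrt\varepsilon$. Also $hm=\sigma^2/(2r)$.

A *weight* is a positive Lipschitz function $\Psi$ with $|\nabla\log\Psi|\le C/r$. The function $m$ is a weight, as are products, quotients and minima of weights. We write
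$$\varphi\prec\Psi\quad\text{if}\quad|\nabla^j\varphi|\le Cr^{-j}\Psi\ \text{ for }1\le j\le4 .$$

When a base point $w$ is fixed, $m$, $r$ and $\Psi$ without an argument are evaluated at $w$. The symbol $\mathcal E(x)$ denotes a function of the form $C\exp(C|x-w|^2/r^2)$, whose constants may change from line to line. Since $m$ is Lipschitz and $r^2\le T$, every weight satisfies $\Psi/\mathcal E(x)\le\Psi(x)\le\Psi\mathcal E(x)$. Taylor's formula then gives
$$|\mathcal A\varphi-\mathcal L\varphi|\le C\sqrt\varepsilon\,Tr^{-2}\Psi\qquad\text{if }\varphi\prec\Psi.\tag{4}$$

Let $X_i$ be the random walk with kernel $P_w$ started at $w$, and let $\varrho_i$ be its density. If $i\ge1$ and $i\sigma^2\le\theta r^2$ for a small constant $\theta$, then
$$\int|\nabla^j\varrho_i(x)|\Big(1+\frac{|x-w|}{\sigma\sqrt i}\Big)\mathcal E(x)\,dx\le C(\sigma\sqrt i)^{-j},\qquad0\le j\le4.\tag{5}$$

To see this, fix $p$. By (A.2)–(A.3), the characteristic function of $\varrho(w,\cdot)$ is bounded in modulus by $(1+c|s|^2)^{-p}$. The same bound holds for the normalized sum of $i$ copies, since $(1+x/i)^i\ge1+x$. The density of that sum thus has uniformly bounded derivatives of each fixed order. The sum is also uniformly sub-Gaussian, so interpolation on unit balls bounds these derivatives by $Ce^{-c|z|^2}$. The drift $ihm$ is at most $\sigma\sqrt i$, and (5) follows.

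### A.2 Local Regularity of Single-Sample SGD

**Lemma 1.** *Fix $w$ and $\ell\le r$. If $|\nabla^ju|\le\ell^{-j}\mathcal E$ for $1\le j\le4$, then $(P-P_w)u(x)=(x-w)\cdot\Xi(x)$, where*
$$|\nabla^j\Xi|\le h(1+T/\ell)\,\ell^{-j-1}\mathcal E\quad(j\le2),\qquad|\nabla^j\Xi|\le\sigma\ell^{-j-1}\mathcal E\quad(j\le3).$$

*Proof.* Let $\Xi(x)$ be the average of $\nabla_yP_yu(x)$ over $y$ in the segment $[w,x]$. With $x'=x-h\nabla L(y)$,
$$\nabla_yP_yu(x)=-h\nabla^2L(y)\int\nabla u(x'-\sigma z)\varrho(y,z)\,dz+\int u(x'-\sigma z)\nabla_y\varrho(y,z)\,dz .$$
The function $\nabla_y\varrho(y,\cdot)$ has zero mass and zero mean. In the last integral we may therefore replace $u$ by its integral Taylor remainder at $x'$ of order two, or of order one. These remainders involve $\sigma^2\nabla^2u$ and $\sigma\nabla u$, respectively. Differentiating the two resulting expressions gives the two bounds. ∎

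**Lemma 2.** *(i) If $\Psi$ is a weight and $|P^ku|\le\Psi$ for $0\le k\le N$, then $Su\prec\Psi$. (ii) If $f\in\mathcal F_T$, then $P^kf\prec1$ for all $k\ge0$.*

*Proof.* (i) Let $u_k=P^ku$ and $\ell_k(w)=\min(r(w),\sigma\sqrt k)$. Differentiating the one-step density gives $|\nabla^ju_k|\le C\sigma^{-j}\Psi$ for $k\ge1$. Hence
$$A=\sup\big\{\ell_k(w)^j|\nabla^ju_k(w)|/\Psi(w):\ w,\ 1\le k\le N,\ 1\le j\le4\big\}<\infty.$$

Fix $w,k,j$, and put $\ell=\ell_k(w)$ and $\nu=\lfloor\theta\ell^2/\sigma^2\rfloor\le k/2$. If $\nu=0$, the one-step bound gives $\ell^j|\nabla^ju_k(w)|\le C\theta^{-2}\Psi$. Otherwise, write
$$u_k=P_w^\nu u_{k-\nu}+\sum_{i<\nu}P_w^i\Theta_i,\qquad\Theta_i=(P-P_w)u_{k-1-i}.$$
By (5), the $j$th derivative of the first term at $w$ is at most $C\theta^{-2}\ell^{-j}\Psi$.

The operator $P_w$ commutes with derivatives. By Lemma 1, $\nabla^j\Theta_i$ is a sum of terms $(x-w)\nabla^j\Xi$ and $\nabla^{j-1}\Xi$, where the bounds on $\Xi$ carry an extra factor $A\Psi$. The term $i=0$ therefore contributes at most $C\sigma\ell^{-j}A\Psi$.

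For $i\ge1$, integrate by parts against $\varrho_i$ until only $\max(j-2,0)$ derivatives remain on $\Xi$. By (5),
$$|\mathbb E\nabla^j\Theta_i(X_i)|\le C(\sigma\sqrt i)^{-1}h(\ell+T)\,\ell^{-j}A\Psi .$$
Moreover,
$$\sum_{1\le i<\nu}(\sigma\sqrt i)^{-1}h(\ell+T)\le\sqrt\theta\,(\ell^2/T+\ell)\le2\sqrt\theta.$$
Thus $A\le C\theta^{-2}+C(\sqrt\theta+\sigma)A$, with $C$ independent of $\theta$. Choosing $\theta$ small gives $A\le C$. Since $\ell_N=r$, this proves (i).

(ii) For $k\ge N$, use (i). For $k\le N$, repeat the argument with $\ell_k=r$ and $\nu=\min(k,\lfloor\theta r^2/\sigma^2\rfloor)$. When $\nu=k$, bound the first term using the derivatives of $f$. ∎

**Lemma 3.** *If $\varphi>0$ is continuous and $|\mathcal A\varphi|\le\varphi$, then $P^k\varphi\asymp\varphi$ for $k\le2N$. Moreover, $F=S\varphi$ is a weight and $F\prec F$.*

*Proof.* The first claim follows from $(1-h)\varphi\le P\varphi\le(1+h)\varphi$.

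Rescaling space by $r(y)$ turns $(r(y)^2/T)\mathcal L$ into a uniformly elliptic operator with bounded smooth coefficients. Harnack's inequality [6, Theorem 8.20] therefore gives a constant $C_0$ with the following property. If $\psi>0$ and $|\mathcal L\psi|\le Tr(y)^{-2}\psi$ on $B(y,2r(y))$, then $\psi\ge\psi(y)/C_0$ on $B(y,r(y))$.

Let $\mathsf d$ be the distance with line element $C|dx|/r(x)$. Choose $C$ so that the unit ball about any $y$ lies in $B(y,r(y))$. The function
$$\Psi(x)=\max_yF(y)(2C_0)^{-\mathsf d(x,y)}$$
is a weight, and $\Psi\ge F$. Lemma 2 gives $F\prec\Psi$. Since $|\mathcal AF|\le F$, (4) gives $|\mathcal LF|\le F+C\sqrt\varepsilon\,Tr^{-2}\Psi$.

Call $y$ a contact point if $F(y)=\Psi(y)$. At such a point, Harnack's inequality applies to $F+C\sqrt\varepsilon F(y)$. For small $\varepsilon$, it gives $F\ge F(y)/(2C_0)$ on the unit $\mathsf d$-ball about $y$.

Given $x$, let $y$ attain the maximum that defines $\Psi(x)$. Along a geodesic from $y$ to $x$ we have $\Psi=F(y)(2C_0)^{-\mathsf d(\cdot,y)}$. So $y$ is a contact point. By induction, so is each point of the geodesic at integer distance from $y$. Hence $F(x)\ge\Psi(x)/(2C_0)$, and $F\prec F$. ∎

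**Lemma 4.** *Fix $\Lambda,\rho>0$. There is $c>0$ such that, for small $\varepsilon$, we have $P^k(w,B(y,\rho\ell))\ge c$ whenever*
$$T\le\ell\le\min(\sqrt T,\Lambda r(w)),\qquad|y-w|\le\ell,\qquad1\le khT/\ell^2\le4 .$$

*Proof.* Suppose this fails along a sequence with $\varepsilon\to0$. Rescale space about $w$ by $\ell$ and time by $\ell^2/T$. The rescaled drifts and covariances are bounded at the origin and locally equi-Lipschitz. The rescaled step size $\sigma/\ell$ tends to zero.

By the invariance principle [20, Theorem 11.2.3], a subsequence converges to a nondegenerate diffusion. That diffusion charges every ball at every positive time, a contradiction. ∎

### A.3 Total Variation of the Backward Solution

Let $\mathcal N=\{m^2\le\Lambda T\}$, where $\Lambda$ is a large constant. By Lemma 2, there is a small constant $\rho$ such that
$$\sup_E|S(x,E)-S(y,E)|\le\tfrac18\qquad\text{for }x,y\in B(p,\rho\sqrt T),\ p\in\mathcal N.\tag{6}$$
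By nondegeneracy, $\mathcal N$ lies within distance $C\sqrt T$ of the finite set of critical points. It is therefore covered by balls $B(p_i,\rho\sqrt T)$, $1\le i\le J$, with $p_i\in\mathcal N$ and $J\le C$.

**Lemma 5.** *Let $D=P-I$ and $k_1=\lceil12/(hT)\rceil$. If $f$ is real and $\|f\|\le1$, then*
$$\|DP^k\|\le C/k\quad(k\ge k_1),\qquad\sum_{k\ge k_1}\|DP^kf\|\le C .$$

*Proof.* Let $(x_k)$ be the chain with kernel $P$.

*Step 1: hitting $\mathcal N$.* Define $\psi$ by $\psi'(s)=\sum_v\big((s-v)^2+C_1^2T^2\big)^{-1/2}$, where $v$ runs over the critical values of $L$. Then $|\psi''|\le\psi'/(C_1T)$, and the oscillation of $\psi(L)$ is at most $C\log(e/T)$. Nondegeneracy gives $\min_v|L-v|\le C|\nabla L|^2$, so $\psi'(L)m^2\ge c$.

Let $Y$ be the one-step increment of $L$. Outside $\mathcal N$ we have $\mathbb EY\le-hm^2/4$ and $\mathbb E[Y^2e^{|Y|/T}]\le ChTm^2$. For large $C_1$, Taylor's formula yields $\mathcal A\psi(L)\le-c$ outside $\mathcal N$. The mean number of steps needed to reach $\mathcal N$ is therefore at most $t_0/h$, where $t_0=C\log(e/T)\ge1$.

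Suppose $v(p_i)=0$ for all $i$. By (6) and $\|Sv-v\|\le2\|\mathcal Av\|$, we have $|v|\le\|v\|/4+4\|\mathcal Av\|$ on $\mathcal N$. Optional stopping at $\mathcal N$ gives
$$\|v\|\le Ct_0\|\mathcal Av\|\le Ck_1\|Dv\|.\tag{7}$$

*Step 2: the resolvent.* Let $\omega=e^{\mathrm i\xi h}$ with $0<|\xi|\le\pi/h$. Suppose $\varphi$ is continuous, $\|\varphi\|=\varphi(x_0)=1$, and $\|(P-\omega)\varphi\|=h\mu$. Optional stopping and the inequality $|1-z|^2\le2(1-\operatorname{Re}z)$ for $|z|\le1$ give
$$\mathbb E|\varphi(x_\tau)-\omega^\tau|^2\le2\mu h\,\mathbb E\tau\tag{8}$$
for every integrable stopping time $\tau$.

Let $x\in\mathcal N$ and $2N\le k,k'\le3N$. By Lemma 4 and (6), the laws $P^k(x,\cdot)$ and $P^{k'}(x,\cdot)$ share a part of mass at least $c$. Apply (8) at $k$ and at $k'$ steps after the first visit to $\mathcal N$. This gives $|\omega^k-\omega^{k'}|^2\le C\mu t_0$. Maximizing over $k,k'$ yields
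$$\mu\ge c\min(1,\xi^2)/t_0.\tag{9}$$

We claim that $\mu\ge c|\xi|$ when $|\xi|\le c/t_0$. Choose $J+1$ steps $n_0,\dots,n_J\le2\pi/(|\xi|h)$ such that the points $\omega^{n_l}$ are at least $1/J$ apart. Let $\tau_l$ be the first visit to $\mathcal N$ from step $n_l$ on. By (8),
$$\mathbb E|\varphi(x_{\tau_l+N})-\omega^{n_l}|\le C\sqrt{\mu/|\xi|}+|\xi|(t_0+2).$$

If the claim failed, the right side would be less than $1/(8J)$. The set $E_l=\{|\varphi-\omega^{n_l}|<1/(2J)\}$ would then satisfy $S(x,E_l)\ge3/4$ for some $x\in\mathcal N$. By (6), $S(p_i,E_l)>1/2$ for some $i$. This is impossible for $J+1$ disjoint sets and $J$ points, so the claim holds.

The operator $P$ is compact. With $b=t_0^{-3}$, the claim and (9) therefore give
$$h\|(\omega-P)^{-1}\|\le C/\min(|\xi|,b).\tag{10}$$

*Step 3: decay of increments.* Put $\zeta=(\omega-1)/h$ and $R(\zeta)=(\zeta-\mathcal A)^{-1}$. By a Neumann series and $\|P\|\le1$, the bound (10) persists on and outside the curve
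$$\omega=e^{\mathrm i\xi h}\big(1-ch\min(|\xi|,b)\big),\qquad|\xi|\le\pi/h .$$
In that region, $\zeta R(\zeta)$ is bounded near $\zeta=0$.

Let $u=S^3f$. Lemma 2 and (4) give $\|\mathcal AS\|\le C/T$, so $\|\mathcal A^iu\|\le CT^{-3}$ for $i\le3$. Cauchy's formula on the curve reads
$$\mathcal AP^ku=\frac1{2\pi\mathrm i}\oint\zeta\,\omega^k(1-\zeta)^{-3}R(\zeta)(1-\mathcal A)^3u\,d\zeta .$$
On the arc $|\xi|\le b$, use the identity
$$(1-\zeta)^{-3}R(\zeta)(1-\mathcal A)^3=R(\zeta)+\sum_{i=0}^2(1-\zeta)^{-i-1}(1-\mathcal A)^i .$$

The term $R(\zeta)$ contributes at most $C\int e^{-c|\xi|kh}d\xi\le C/(kh)$. The other terms are holomorphic, so their arc can be moved to the circle $|\omega|=1-chb$. The rest of the curve already lies on this circle. Therefore
$$\|\mathcal AP^{k+3N}\|\le C/(kh)+Cb^{-1}T^{-3}e^{-cbkh}.$$
Since $b^{-1}\le C\log^3(e/T)$, the second term is at most $C/(kh)$ for $kh\ge1/T$. This proves the first assertion.

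*Step 4: counting time scales.* Let $\alpha(k)=k\|DP^kf\|$, so that $\alpha(k)\le C$ for $k\ge k_1$. Fix $\alpha>0$ and an integer $q\ge3$. Suppose there are integers $s_0,\dots,s_J$ with
$$s_0\ge q^2k_1,\qquad s_{i+1}\ge q^2s_i,\qquad\alpha(s_i)\ge\alpha.$$
Set $e_i=s_iDP^{\lceil s_i/2\rceil}f$ and $\Pi_j=P^{\lfloor s_j/2\rfloor}-P^{qs_j}$. By Step 3, $\|De_i\|\le C/s_i$ and $\|\Pi_je_j\|\ge\alpha-C/q$. Also
$$\|\Pi_je_i\|\le Cs_i/s_j\le C/q\quad(i<j),\qquad\|\Pi_je_i\|\le qs_j\|De_i\|\le C/q\quad(i>j).$$

Some combination $v=\sum_ic_ie_i$ with $\max_i|c_i|=|c_j|=1$ vanishes at $p_1,\dots,p_J$. By (7), $\|v\|\le C/q$. On the other hand, $2\|v\|\ge\|\Pi_jv\|\ge\alpha-C/q$. This is a contradiction for $q=\lceil C'/\alpha\rceil$ with $C'$ large.

For this $q$, the set $\{k\ge k_1:\alpha(k)\ge\alpha\}$ is covered by $J+1$ intervals of the form $[s,q^2s]$. Consequently
$$\sum_{k\ge k_1}\frac{\alpha(k)}k=\int_0^C\sum_{k\ge k_1,\ \alpha(k)\ge\alpha}\frac1k\,d\alpha\le C\int_0^C\log\lceil C'/\alpha\rceil\,d\alpha\le C .\qquad∎$$

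### A.4 A Lyapunov Function for the Error

Let $V=e^{\kappa L/T}$, where $\kappa$ is a small constant. Consider a step $\Delta=-t\nabla L(w)+\sqrt{2tT}\,z$, with $t$ small and $z$ centered and sub-Gaussian. The bound $L(w+\Delta)\le L(w)+\nabla L\cdot\Delta+C|\Delta|^2$ and the Cauchy–Schwarz inequality give
$$\mathbb EV(w+\Delta)\le V(w)\exp\big(Ct-\kappa tm^2/(2T)\big).\tag{11}$$

**Lemma 6.** *To each continuous $v$ and each $\eta>0$ with $16\|\mathcal Av\|\le T\eta$, one can assign a weight $\Psi$ and a smooth function $\Phi$ such that:*

*(a) $P^kv\prec\Psi$ for $N\le k\le2N$, and $\Phi\prec\Psi$;*

*(b) $\mathcal A\Phi\ge cm^2\Psi-CT\eta$;*

*(c) $\|\Phi\|\le C(\|v\|+\eta)$, and $\|\Phi-\Phi'\|\le C(\|v-v'\|+|\eta-\eta'|)$ for any two such pairs.*

*Proof.* The operator $R_T=T(T-\mathcal A)^{-1}$ is Markov, and $\|R_Tv-v\|\le\eta$. Define
$$\varphi_i=R_T|v-v(p_i)|+\eta,\qquad\Gamma_i=\varphi_i-|v-v(p_i)| .$$
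Then $0\le\Gamma_i\le\varphi_i$ and $\mathcal A\varphi_i=T(\Gamma_i-\eta)$. In particular, $|\mathcal A\varphi_i|\le T\varphi_i$. By Lemma 3, $F_i=S\varphi_i\asymp\varphi_i$ is a weight. Let $\Psi=\min_iF_i$.

For each $l$, both $v$ and $\varphi_i$ differ from a constant by at most $\varphi_l$. Applying Lemma 2 with each weight $F_l$ gives $P^kv\prec\Psi$ for $N\le k\le2N$, and $F_i\prec\Psi$.

*Near the critical points.* For $x\in B(p_i,2\rho\sqrt T)$, the gradient bound on $Sv$ gives
$$|v(x)-v(p_i)|\le C\rho\,\varphi_i(x)+2\|Sv-v\|\le C\rho\,\varphi_i(x)+\eta/4 .$$
Here $C$ does not depend on $\rho$ or $J$. For small $\rho$, we get $\Gamma_i\ge\varphi_i/2$ on this ball. Lemma 4 then gives $S\Gamma_i\ge c\Psi$ on $\mathcal N\cap B(p_i,\rho\sqrt T)$. Hence
$$\mathcal A\sum_iF_i\ge cT\Psi\mathbf 1_{\mathcal N}-JT\eta.\tag{12}$$

*Away from the critical points.* Define
$$H=\Big(\sum_iF_i^{-1}\Big)^{-1},\qquad G=\|H\|^T\,H^{1-T}V^T .$$
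We have $H\asymp\Psi$ and $|\nabla^j\log H|\le Cr^{-j}$ for $1\le j\le4$. So $H\le\|H\|\le e^{C/T}H$. It follows that $G\asymp\Psi$ and $G\prec\Psi$.

The function $H$ is concave, increasing and homogeneous of degree one in $(F_i)$. Jensen's inequality therefore gives $PH\le(1+hT)H$. By Hölder's inequality and (11),
$$PG\le G\exp(ChT-\kappa hm^2/2),$$
where $C$ does not depend on $\Lambda$, $\rho$ or $J$. For large $\Lambda$, this yields
$$\mathcal AG\le-cm^2\Psi+CT\Psi\mathbf 1_{\mathcal N}.\tag{13}$$

Set $\Phi=C_2\sum_iF_i-G$ with $C_2$ large. Then (a) holds, and (b) follows from (12) and (13).

For (c), the maps $(v,\eta)\mapsto F_i$ and $(F_i)\mapsto H$ are Lipschitz in the supremum norm. The function $x^{1-T}y^T$ has bounded gradient on the convex cone $0<x\le y\le e^{C/T}x$. ∎

### A.5 Proof of Theorem 1 in the Periodic Case

Write $\gamma=Kh$. For Theorem 1, $K=M$.

**Lemma 7.** *Let $Q(w,\cdot)=P_w^K(w,\cdot)$ and $\delta=\gamma/T$. If $\Psi$ is a weight and $\varphi_0,\dots,\varphi_K\prec\Psi$, then*
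$$\Big|Q\varphi_K(w)-\varphi_0(w)-\sum_{i<K}P_w^i(P\varphi_{i+1}-\varphi_i)(w)\Big|\le C\gamma\delta\,m^2\Psi(w).\tag{14}$$

*Proof.* By telescoping, the left side equals $|\sum_{i<K}\mathbb E\Theta_i(X_i)|$, where $\Theta_i=(P-P_w)\varphi_{i+1}$. Lemma 1 with $\ell=r$ gives $\Theta_i(w)=0$ and $|\nabla^j\Theta_i|\le hr^{-j}\Psi\mathcal E$ for $j=1,2$.

Taylor's formula gives $|(P_w-I)\Theta_i|\le h^2(m^2/T)\Psi\mathcal E$. Since $K\sigma^2\le\theta r^2$, (5) yields $|\mathbb E\Theta_i(X_i)|\le Cih^2m^2\Psi/T$. Now sum over $i$. ∎

The rest of the argument uses only (14) with small $\delta$, and the fact that a step of $Q$ has the form used in (11).

Let $(w_k)$ be the chain with kernel $Q$. Put $u_i=P^if$ and $j_0=\lceil(k_1+N)/K\rceil$. For $j<j_0$, set $\Psi_j=1$. For $j\ge j_0$, let $\Psi_j$ and $\Phi_j$ be given by Lemma 6 for
$$v_j=u_{jK-N},\qquad\eta_j=16\|\mathcal Av_j\|/T+e^{-j\gamma}.$$
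The sequence $\eta_j$ is decreasing. By Lemma 5,
$$\eta_{j_0}+\sum_{j\ge j_0}\big(\gamma T\eta_j+\|v_{j+1}-v_j\|\big)\le C.\tag{15}$$

Lemmas 2(ii) and 6(a) give $u_i\prec\Psi_j$ for $jK\le i\le(j+1)K$. Apply (14) with $\varphi_i=u_{(j+1)K-i}$, for which the sum in (14) vanishes. Telescoping in $j$ gives
$$|Q^kf(w_0)-P^{kK}f(w_0)|\le C\delta\sum_{j<k}\gamma\,\mathbb E\big[(m^2\Psi_j)(w_{k-1-j})\big].\tag{16}$$
It remains to bound the sum in (16) by a constant.

For $j<j_0$, Taylor's formula gives $\gamma m^2\le C(L-QL)+C\gamma T$. These terms therefore sum to at most $C+C\gamma j_0T\le C$.

For $j\ge j_0$, apply (14) with every $\varphi_i$ equal to $\Phi_j$. Since $m^2\Psi_j$ is a weight, $\mathbb E(m^2\Psi_j)(X_i)\ge c\,(m^2\Psi_j)(w)$. For small $\delta$, Lemma 6(b) gives
$$Q\Phi_j-\Phi_j\ge c\gamma m^2\Psi_j-C\gamma T\eta_j .$$
Evaluate this at $w_{k-1-j}$, take expectations, and sum by parts. The terms with $j\ge j_0$ in the sum in (16) total at most
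$$C\Big(\sup_j\|\Phi_j\|+\sum_j\|\Phi_{j+1}-\Phi_j\|+\sum_j\gamma T\eta_j\Big).$$
This is bounded by Lemma 6(c) and (15). Thus (16) is at most $C\delta$, and $\delta=2M/\beta$. ∎

### A.6 Proof of Theorem 1 in the Confining Case

We may assume that $T$ is small and $L\ge0$. By (11),
$$PV\le(1-h)V+he^{C/T},\qquad QV\le(1-\gamma)V+\gamma e^{C/T}.$$
So $\mathbb EV\le e^{C/T}$ along both chains. By the maximal inequality, either chain started at $x$ reaches $\{L\ge A\}$ by time $t$ with probability at most $(V(x)+te^{C/T})e^{-\kappa A/T}$.

For each large $A$, there is a periodic model that agrees with the given one on $\{L\le A+1\}$. To build it, extend $L$ periodically, and perturb it away from this set so that all critical points are nondegenerate. Then mix the noise law with a standard Gaussian through a smooth cutoff.

Apply the periodic case to a cutoff of $f$. For $k\gamma\le t$, this gives
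$$|Q^kf(x)-P^{kK}f(x)|\le C_A\delta+4\big(V(x)+te^{C/T}\big)e^{-\kappa A/T}.\tag{17}$$
Only $C_A$ depends on $A$.

We next bound the mixing time of $P$. For $nh\ge1$ we have $P^nV\le V/2+b_0$, with $b_0=e^{C/T}$. The set $\{V\le8b_0\}$ lies in a fixed ball.

Lemma 4 is local, so we may apply it $C/T$ times with $\ell=T$. From any point of that ball, the chain is then in $B(0,\rho T)$ at a common step with probability at least $e^{-C/T}$. For small $\rho$, the laws $S(x,\cdot)$ with $x\in B(0,\rho T)$ overlap pairwise by at least $1/2$. This follows from Lemma 2 for one fixed periodic extension, together with the exit bound above.

Hence there is $n$ with $1\le nh\le C$ such that the laws $P^n(x,\cdot)$ with $V(x)\le8b_0$ overlap pairwise by at least $\alpha=e^{-C/T}$. As in [8], use the metric
$$\mathbf 1_{x\ne y}\Big(1+\frac{\alpha}{4b_0}\big(V(x)+V(y)\big)\Big).$$
Maximal coupling contracts it by the factor $1-\alpha/6$, as one checks separately for $V(x)+V(y)\le8b_0$ and for $V(x)+V(y)>8b_0$. Therefore
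$$|P^kf(x)-P^kf(y)|\le C\big(V(x)+V(y)\big)\exp\big(-khe^{-C/T}\big).\tag{18}$$
In particular, the single-sample chain converges in law.

Choose $k_*=\lceil e^{C_3/T}/\gamma\rceil$ with $C_3$ large, and then choose $A$ large. For $k\le k_*$, use (17). For $k>k_*$, condition both chains on their positions at time $(k-k_*)\gamma$, and use (17), (18) and $\mathbb EV\le e^{C/T}$. In both cases the error is at most $C(\delta+e^{-1/T})$. ∎

### A.7 Proof of Corollary 1

Compare each schedule with the single-sample schedule at the same temperatures. Replace one stage at a time, starting with the last.

For the last stage, the test function is $f$. For an earlier stage $i$, it is $f$ propagated through the later single-sample stages. By Lemma 2(i), this function lies in $C\mathcal F_{T_{i+1}}\subset C'\mathcal F_{T_i}$. Theorem 1 bounds the error of stage $i$ by $CM_i/\beta$ or $CM_i'/\beta$. ∎

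## B Proofs for Section 4

### B.1 Proof of Theorem 2

Let $Q$ be the kernel of (1). For any integer $K\ge1$, let $P$ be the chain of Appendix A.1 with $h=\gamma/K$ and Gaussian noise of covariance $a$. This is the Euler scheme for (2), and it satisfies (A.3) on compact sets of parameters. The law $P_w^K(w,\cdot)$ is Gaussian, with the same mean and covariance as $Q(w,\cdot)$.

Work first in the periodic case. The noise in one step of $Q$ is a sum of $M$ independent terms $-\sqrt{2\gamma T/M}\,g_n(w)$. Replace them one at a time by Gaussian terms with the same covariance. Every intermediate sum is sub-Gaussian at scale $\sqrt{\gamma T}\ll r$. For $\varphi\prec\Psi$, Taylor's formula to third order gives
$$|Q\varphi(w)-P_w^K\varphi(w)|\le CM\Big(\frac{\gamma T}M\Big)^{3/2}r^{-3}\Psi\le\frac{C\gamma}{T\sqrt\beta}\,m^2\Psi .$$
If the third moments vanish, expansion to fourth order gives $C\gamma m^2\Psi/(T\beta)$. For Gaussian noise the difference is zero.

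Together with Lemma 7, this proves (14) with $\delta$ as in (3), or with its stated improvements. Appendices A.5 and A.6 now give
$$|Q^kf(w_0)-P^{kK}f(w_0)|\le C(\delta+\mathcal R(T)),$$
uniformly in $k$ and $K$. Let $K\to\infty$ with $k$ fixed. The Euler scheme converges weakly to $W(k\gamma)$, which proves the theorem. ∎

### B.2 Proof of Corollary 2

For $a=I$, the law of $W(t)$ converges to the density proportional to $e^{-L/T}$. By Laplace's method, this density concentrates on the global minimizers with the stated masses as $T\to0$. Bound the indicator of the ball above and below by fixed smooth functions, and apply Theorem 2. ∎

## C Proof for Section 5

The time-averaged laws are tight by (11), and $Q$ is Feller. Hence $\hat\pi$ is stationary.

Let $X_s=w-sL'(w)+\sqrt{2Ta(w)}\,B(s)$, with generator $\mathcal L_w$, and define
$$\mathcal D\varphi(w)=\frac1\gamma\Big[Q\varphi(w)-\varphi(w)-\int_0^\gamma\mathbb E\,\mathcal L\varphi(X_s)\,ds\Big].$$
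The proof of (14) uses only bounds on the coefficients and on $m$, which hold in this example. Letting $K\to\infty$ in Appendix B.1 gives $|\mathcal D\varphi|\le C\delta m^2\Psi$ for $\varphi\prec\Psi$.

Let $\bar\pi$ be the law of $X_s$ when $w\sim\hat\pi$ and $s$ is uniform on $[0,\gamma]$. Stationarity gives
$$\bar\pi(\mathcal L\varphi)=-\hat\pi(\mathcal D\varphi).\tag{19}$$

*Step 1: the mass between the wells.* Define
$$q(w)=e^{U(w)/T}\int_{-\infty}^wf_0\,e^{-U/T},\qquad\hat q=q+\sqrt T .$$
The function $q$ is even, nonnegative, and supported in a fixed interval. The equation $q'=U'q/T+f_0$ gives $|q^{(j)}|\le C_jr^{-j}\hat q$ for all $j$. In particular, $\hat q/m$ is a weight.

For a fixed smooth $\chi$, define $\varphi_\chi$ by $\varphi_\chi'=\chi q/T$. Then $\varphi_\chi\prec\hat q/m$, and
$$\mathcal L\varphi_\chi=\chi f+a\chi'q,\qquad|\mathcal D\varphi_\chi|\le C\delta\,m\hat q.\tag{20}$$
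The bound on $q'$ also gives $|\bar\pi(\chi q)-\hat\pi(\chi q)|\le C\sqrt\delta\,\hat\pi(\hat q)$. Taking $\chi(w)=w$ in (19) and (20), we obtain $\hat\pi(\hat q)\le C$ for small $\delta$.

By Theorem 2 and Laplace's method, $\bar\pi(\chi f)\to\lambda(\chi(-1)-\chi(1))$. Equations (19) and (20) then give
$$\hat\pi(a\chi'q)\to\lambda\big(\chi(1)-\chi(-1)\big).$$
Thus $aq\,d\hat\pi$ converges weakly to $\lambda$ times Lebesgue measure on $[-1,1]$.

*Step 2: the leading error.* Let $\varphi=\varphi_1$, so that $\mathcal L\varphi=f$. By Itô's formula,
$$\mathcal D\varphi(w)=\frac{Q\varphi(w)-\mathbb E\varphi(X_\gamma)}\gamma+\frac1\gamma\int_0^\gamma\mathbb E\,\Theta(X_s)\,ds,\qquad\Theta=(\mathcal L_w-\mathcal L)\varphi.\tag{21}$$
Fix a compact subset of $(-1,0)\cup(0,1)$. On it, $q$ is exponentially large, and $\varphi^{(j)}=T^{-j}q\,(U'^{\,j-1}+o(1))$.

In the first term of (21), carry the replacement argument of Appendix B.1 to fourth order. Since $\varphi'''$ changes by $O(\sqrt\delta\,T^{-3}q)$ over one step, this term equals
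$$-\frac M{6\gamma}\Big(\frac{2\gamma Ta}M\Big)^{3/2}\mathbb E[Z_n^3]\,\varphi'''+o(\delta)q=-\frac{2\,\mathbb E[Z_n^3]}{3T\sqrt\beta}\,a^{3/2}U'^2q+o(\delta)q .$$
For Gaussian noise it is exactly zero.

For the second term, note that $\Theta(w)=0$. Using $L''-a'U'=aU''$, we find
$$\Theta'(w)=\frac qT\big(aU''+o(1)\big),\qquad\Theta''(w)=\frac q{T^2}\big(2aU'U''+o(1)\big).$$
Hence $\mathcal L_w\Theta(w)=(q/T)(a^2U'U''+o(1))$. Moreover, $|\mathcal L_w^2\Theta|\le T^{-2}q(w)\mathcal E$. The second term of (21) is therefore
$$\frac{\gamma}{2T}\,a^2U'U''q+o(\delta)q .$$

*Step 3: integration.* Fix a small $\rho>0$. By (20), the points within distance $\rho$ of $\{-1,0,1\}$ contribute at most $C\delta(\rho+\sqrt T)$ to $\hat\pi(\mathcal D\varphi)$. By Step 1, the points outside $[-1-\rho,1+\rho]$ contribute $o(\delta)$.

Finally, $\hat\pi(f)=\bar\pi(f)+O(\gamma)$, and $\gamma=o(\delta)$. Insert Steps 1 and 2 into (19), and then let $\rho\to0$. This gives
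$$\hat\pi(f)=\lambda\int_{-1}^1\Big[-\frac\gamma{2T}\,aU'U''+\frac{2\,\mathbb E[Z_n^3]}{3T\sqrt\beta}\sqrt a\,U'^2\Big]dw+o(\delta).$$
Integrating the first term by parts and using $\gamma/T=2M/\beta$ proves Theorem 3. ∎
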